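# Regularized and Min-constrained Isotonic Regression on Trees: Tight Quasi-polynomial Bounds for Weighted Least Squares under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two ways of smoothing scores on a rooted tree with $n$ nodes under weighted squared error. In the first, the smoothed scores must be monotone and every new segment pays a node-specific penalty. In the second, there are no penalties, but every internal node must equal the minimum of its children. We solve both problems exactly in time $n^{(1/2+o(1))\log_2 n}$, up to a polynomial factor in the input length. Under the Strong Exponential Time Hypothesis, the constant $1/2$ is optimal for both. Under the weaker Exponential Time Hypothesis, neither problem has a polynomial-time algorithm.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

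**General Terms:** Algorithms, Theory

**Keywords:** Isotonic regression, tree segmentation, dynamic programming, fine-grained complexity

## 1. INTRODUCTION

A classifier that scores the nodes of a hierarchy one at a time will usually violate the relations among them. Chakrabarti, Kumar, and Punera [4] met this difficulty in template detection, where the score of a DOM node should equal the least score of its children. They relaxed the equality to an inequality and added a penalty for each segment. They posed the resulting regression problem for a general distance and solved it for $L_1$ in $O(n^2\log n)$ time. Their system uses node weights and node-specific penalties.

Their algorithm rests on a special feature of $L_1$: some optimal solution uses only the $n$ input scores. Under squared error, a segment takes its mean, and a tree can have exponentially many possible segments. This leaves two questions. Can the regularized problem be solved efficiently for least squares? And can the original equality constraint be enforced efficiently?

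There is reason to expect positive answers. Both problems are polynomial on paths, and the relaxed problem without penalties takes $O(n\log n)$ time on any tree [14]. We show that, for weighted least squares, both answers are negative under standard hypotheses, and we determine the exponent of the running time.

**Main contributions.** Our first contribution is an exact algorithm for both problems that takes time $n^{\frac12\log_2 n+O(\log\log n)}$, times a polynomial in the input length. The algorithm is the natural dynamic program on piecewise quadratic functions. The new part is the bound on the number of pieces.

Our second contribution is a matching lower bound. Under the Strong Exponential Time Hypothesis (SETH), no algorithm for either problem can replace $1/2$ by a smaller constant. The proof uses the order constraint to copy the leading digits of a real number from one subtree to another. A path of penalties then appends further digits. Repeating this step encodes about $\frac12\log_2^2 n$ Boolean variables in the label of the root.

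We draw three further conclusions for the regularized problem.

- The lower bound extends to weighted $L_p$ for every rational $p>1$, and to log-loss.
- Under SETH, dynamic programming on a uniform grid has the best possible polynomial dependence on the additive error, when labels are confined to an interval and scores are unrestricted.
- If the order constraint is dropped, the least-squares problem becomes polynomial on every tree.

Our hard instances use numbers of $\Theta(\log^2 n)$ bits and widely varying weights. For the regularized problem they also use node-specific penalties. We make no hardness claim for unit weights, or for the regularized problem with one common penalty.

## 2. RELATED WORK

Our results touch on isotonic regression, functional dynamic programming, and parametric optimization.

**Isotonic regression.** Without penalties, the tree problem is convex. Pardalos and Xue [14] treat $L_2$, and Angelov et al. [1] treat $L_1$. The regularized problem and the equality constraint come from [4], and Punera and Ghosh [15] carried this approach over to topic taxonomies. For least squares on a path with few segments, Hardwick and Stout [8] give fast algorithms, and Gao et al. [6] give statistical guarantees. We know of no earlier subexponential exact algorithm, and no earlier hardness result, for our two problems on general trees.

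**Functional dynamic programming.** Storing the optimal cost as a function of the current label is a standard technique. Hocking et al. [9] use it for order-constrained changepoints on paths. Kolmogorov et al. [11] use it on trees. For nonconvex edge costs, they note that the number of pieces could grow exponentially. Fan and Guan [5] approximate jump-penalized least squares on general graphs.

**Quasi-polynomial bounds.** A parametric shortest path can have $n^{\Theta(\log n)}$ breakpoints. The upper bound is due to Gusfield [7] and the lower bound to Carstensen [3]; see also [12]. Our halving argument and our recursion on two copies of an instance are in the same spirit. Those results count breakpoints, whereas we also obtain a conditional lower bound against all algorithms. Computing the VC dimension is an earlier example of a natural problem of quasi-polynomial complexity [13].

## 3. FRAMEWORK

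We begin with notation. Let $T$ be a rooted tree with $n$ nodes. Write $\mathrm{parent}(i)$ for the parent of $i$, $\mathrm{child}(i)$ for its set of children, and $T_i$ for its subtree. Node $i$ has a score $x(i)\in[0,1]$, a weight $w_i>0$, and the cost function
$$q_i(v)=w_i\,(v-x(i))^2 .$$
All inputs are rational, and $L$ is their total bit length. Logarithms are to base 2.

A labeling $y:T\to\mathbb R$ is *monotone* if $y(\mathrm{parent}(i))\le y(i)$ for every non-root node $i$. Node $i$ *jumps* if this inequality is strict. A *segment* is a maximal connected set of nodes with a common label.

PROBLEM 1 (REGULARIZED REGRESSION). *Given penalties $\gamma_i\ge0$, find a monotone $y$ that minimizes*
$$\sum_{i\in T}q_i(y(i))+\sum_{i\text{ jumps}}\gamma_i .$$

PROBLEM 2 (MIN-CONSTRAINED REGRESSION). *Find $y$ that minimizes $\sum_i q_i(y(i))$, subject to $y(i)=\min_{c\in\mathrm{child}(i)}y(c)$ at every internal node $i$.*

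Problem 1 is the objective of [4] with squared error, apart from the constant penalty of the root. Problem 2 imposes their generalized monotonicity property without relaxing it.

Clipping labels to $[0,1]$ preserves feasibility and does not increase either objective. Also, an instance whose node costs are arbitrary strictly convex quadratics can be put in the above form, by completing squares and making an increasing affine change of variable. This changes the optimum by a known constant. We call this step *normalization*.

We use two hypotheses [10]. The Exponential Time Hypothesis (ETH) states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. SETH states that for each $\varepsilon>0$ there is a $K$ such that $K$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

THEOREM 3. *The following hold for each of Problems 1 and 2.*

*(a) It can be solved exactly in time $n^{\frac12\log n+O(\log\log n)}\,\mathrm{poly}(L)$.*

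*(b) Under SETH, it cannot be solved in time $n^{(\frac12-\varepsilon)\log n}\,\mathrm{poly}(L)$ for any $\varepsilon>0$. Under ETH, it cannot be solved in time $n^{o(\log n)}\,\mathrm{poly}(L)$. Both statements hold even if every input number has $O(\log^2 n)$ bits.*

We prove (a) in Section 4 and (b) in Section 5.

## 4. EXACT SMOOTHING

We handle both problems at once. Allow $\gamma_i\in[0,\infty]$, and let any set of internal nodes be declared *tight*. A labeling is feasible if it is monotone and every tight node equals at least one of its children. Problem 1 has no tight nodes. In Problem 2, all internal nodes are tight and all penalties are zero.

Let $f_i(v)$ be the least cost of $T_i$ when $y(i)=v$, not counting $\gamma_i$. At the root we call this the *root function* of the instance. Let $g_i(v)$ be the least cost of $T_i$, including any penalty at $i$, when the parent of $i$ has label $v$. Then
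$$g_i(v)=\min\Big\{f_i(v),\ \gamma_i+\min_{u\ge v}f_i(u)\Big\},\tag{1}$$
$$f_i=q_i+\sum_{c\in\mathrm{child}(i)}g_c+\begin{cases}\min_{c\in\mathrm{child}(i)}(f_c-g_c)&\text{if $i$ is tight,}\\0&\text{otherwise.}\end{cases}\tag{2}$$
By induction, these functions are continuous and piecewise quadratic, and $f_i(v)\to\infty$ as $|v|\to\infty$.

A *piece* of a function is a maximal open interval on which it is a single polynomial of degree at most two, or is $+\infty$. We first check that the numbers involved stay small.

LEMMA 4. *Every piece of $f_i$ is a strictly convex quadratic whose coefficients are rationals of length $\mathrm{poly}(L)$. Every local minimizer of $f_i$ is a rational of length $\mathrm{poly}(L)$.*

PROOF. Take an optimal labeling of $T_i$ with $y(i)=v$, and let $S$ be the segment containing $i$. Moving the label of one segment slightly preserves feasibility and the set of jumps. So each segment other than $S$ is labeled by its weighted mean.

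Hence $f_i(v)=\sum_{j\in S}q_j(v)+\kappa$, where $\kappa$ is a sum of penalties and of segment costs at their means. There are finitely many such polynomials, so each piece is one of them. If $v$ is a local minimizer, moving $S$ shows that $v$ is the weighted mean of $S$. □

In particular, a root function has at most twice as many local minimizers as pieces. Define
$$\mathrm{step}_i(v)=\gamma_i+\min\{f_i(u)\mid u>v,\ u\text{ a local minimizer of }f_i\},$$
where an empty minimum is $+\infty$. The inner minimum in (1) is attained at $v$ or at a local minimizer to its right. Therefore
$$g_i=\min\{f_i,\mathrm{step}_i\}.\tag{3}$$

**Algorithm** BUILDFUNCTIONS$(i)$

1. Call BUILDFUNCTIONS$(c)$ for every child $c$ of $i$.
2. Compute the sorted list of pieces of $f_i$ from (2), one child at a time.
3. List the local minimizers of $f_i$, and compute $\mathrm{step}_i$ from right to left.
4. Compute the pieces of $g_i$ from (3).

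**Algorithm** TRACEBACK

1. Label the root by a global minimizer of the root function, and process the nodes from the top down.
2. At a tight node with label $v$, give the label $v$ to a child that minimizes $f_c(v)-g_c(v)$.
3. At any node with label $v$, give each remaining child $c$ the label $v$ if $f_c(v)=g_c(v)$. Otherwise give it the minimizer that attains $\mathrm{step}_c(v)$.

Correctness follows from (1)–(3). To bound the number of pieces, we use a standard fact about lower envelopes. If some functions have $m\ge2$ pieces in total, then their pointwise minimum has $O(m\log m)$ pieces. This follows from the bound $O(m2^{\alpha(m)})$ for Davenport–Schinzel sequences of order four, where $\alpha$ is the inverse Ackermann function [16].

To obtain the constant $1/2$, we count local minimizers and pieces separately. Let $N_k$ be the least number such that, in every instance with $n<2^k$ nodes,

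- the root function has at most $N_k$ local minimizers, and
- the functions $f$ and $g$ at the root each have at most $nN_k$ pieces, whatever penalty the root is given.

Thus $N_1=2$.

LEMMA 5. $\log N_k\le k^2/2+O(k\log k)$.

PROOF. Consider an instance with $n<2^k$ nodes. The nodes whose subtrees have more than $n/2$ nodes form a path from the root. Number them $1,\dots,\ell$ from the top, and let $O_j$ be the set of children of $j$ that are off this path.

The subtrees of these children are disjoint, and each has fewer than $2^{k-1}$ nodes. With $P=nN_{k-1}$, their functions $f_c$ and $g_c$ therefore have at most $2P$ pieces in total.

*Unrolling the path.* Put $h_j=q_j+\sum_{c\in O_j}g_c$. Put $e_j=h_j+\min_{c\in O_j}(f_c-g_c)$ if $j$ is tight, and $e_j=h_j$ otherwise. Then $e_j\ge h_j$ and $e_\ell=f_\ell$. For $j<\ell$, equations (2) and (3) give
$$f_j=\min\{h_j+f_{j+1},\ e_j+g_{j+1}\}=\min\{h_j+f_{j+1},\ e_j+\mathrm{step}_{j+1}\}.$$
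With the convention $\mathrm{step}_{\ell+1}=0$, we obtain
$$f_1=\min_{1\le s\le\ell}\,(R_s+\mathrm{step}_{s+1}),\qquad R_s=h_1+\dots+h_{s-1}+e_s.\tag{4}$$

Discard each $s$ for which $R_s\equiv\infty$. Every remaining $R_s$ has $O(P\log P)$ pieces, by the envelope bound. It is also a root function. Its instance is obtained by setting $\gamma_2=\dots=\gamma_s=\infty$ and, if $s<\ell$, deleting $T_{s+1}$. For $s<\ell$, this instance has fewer than $n/2$ nodes.

*Counting local minimizers.* Let $v$ be a local minimizer of $f_1$, and let $s$ attain (4) at $v$. For all $v'$ near $v$ we have $\mathrm{step}_{s+1}(v')\le\mathrm{step}_{s+1}(v)$, because the point $u>v$ used at $v$ remains available. Hence
$$R_s(v')+\mathrm{step}_{s+1}(v)\ \ge\ f_1(v')\ \ge\ f_1(v)\ =\ R_s(v)+\mathrm{step}_{s+1}(v).$$
So $v$ is a local minimizer of $R_s$.

Each $s<\ell$ contributes at most $N_{k-1}$ such points, and $s=\ell$ contributes $O(P\log P)$. Thus $f_1$ has $O(P\log P)$ local minimizers.

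*Counting pieces.* The last bound holds for every instance with at most $n$ nodes, so every $\mathrm{step}_j$ has $O(P\log P)$ pieces. Now (4) is a minimum of at most $n$ functions with $O(P\log P)$ pieces each. So $f_1$ has $O(nP\log^2P)$ pieces. By (3) the same holds for $g_1$, since two distinct quadratics cross at most twice.

We conclude that
$$N_k=O\big(2^kN_{k-1}\log^2(2^kN_{k-1})\big).$$
For $a_k=\log N_k$, this reads $a_k\le a_{k-1}+k+O(\log(k+a_{k-1}))$. Induction gives $a_k=O(k^2)$. Substituting this bound into the last term and summing proves the lemma. □

**Complexity.** Take $k=\lfloor\log n\rfloor+1$. Every function built by the algorithm, including the partial sums and minima in (2), has at most $n^{O(1)}N_k$ pieces. Two such functions are combined in one sweep. By Lemma 4, every breakpoint is a root of a polynomial of degree at most two with rational coefficients of polynomial length, so breakpoints can be compared exactly in $\mathrm{poly}(L)$ time. The total time is $N_k\,\mathrm{poly}(L)$, which proves Theorem 3(a).

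## 5. THE LOWER BOUND

We first build a root function with a zero at every point of a large product set. We then encode a CNF formula in such functions. Finally we pass from Problem 1 to Problem 2.

### 5.1 Appending a digit

For now, let the node costs in Problem 1 be any polynomials $\alpha v^2+\beta v+\kappa$ with $\alpha\ge0$, and define root functions as infima. We restore strict convexity in Section 5.2. Root functions are closed under three operations.

**Sum.** Identifying the roots of two instances, and adding the costs of those roots, adds the root functions.

**Shift.** Translating all node costs turns $F(v)$ into $F(v-s)$. We may also add a constant.

**Jump.** Let $a,\gamma\ge0$. Add $av$ to the cost of the root, give it the penalty $\gamma$, and make it the only child of a new root with cost $-av$. This turns $F$ into
$$J_{a,\gamma}F(v)=\min\Big\{F(v),\ \inf_{u\ge v}\big[F(u)+a(u-v)+\gamma\big]\Big\}.$$

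Applying the operations $J_{a_b,\gamma_b}$ for all $b$ in a finite set $E$, in any order, produces
$$\min\Big\{F(v),\ \min_{b\in E}\,\inf_{u\ge v}\big[F(u)+a_b(u-v)+\gamma_b\big]\Big\}.\tag{5}$$
Indeed, if several edges of the new path carry jumps, the whole increase can be moved to the one among them with the least slope, at no extra cost.

For a finite nonempty set $C\subset\mathbb R$, call $F$ an *$r$-comb on $C$* if
$$F(v)\ge\min\{\mathrm{dist}(v,C)^2,\ r^2\}\quad\text{for all }v,$$
with equality whenever $\mathrm{dist}(v,C)\le r$.

The next lemma joins two copies of a comb by a path. The order constraint prevents the lower copy from choosing an earlier point of $C$ than the upper copy. The position of the jump on the path selects a new digit $b$.

LEMMA 6. *Let $F$ be an $r$-comb on a set $C$ whose points are at least $4r$ apart. Let $E\subset[0,r/8]$ be finite and nonempty, and let $0<r'\le r/2$. Obtain $S$ from $F(\,\cdot-2r)$ by applying $J_{2b,\gamma_b}$ for every $b\in E$, where*
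$$\gamma_b=r^2/2-4rb+2b^2>0 .$$
*Then $F'=F+S-r^2/2$ is an $r'$-comb on $C+E$.*

PROOF. By (5), $F'(v)$ is the infimum of the term
$$F(v)+F(v-2r)-r^2/2\tag{6}$$
and the terms
$$F(v)+F(u-2r)+2b(u-v)+\gamma_b-r^2/2\qquad(b\in E,\ u\ge v).\tag{7}$$
The penalties were chosen so that, for all real $s$ and $t$,
$$s^2+t^2+2b(t-s+2r)+\gamma_b-r^2/2=(s-b)^2+(t+b)^2.\tag{8}$$

*Upper bound.* Let $|v-c-b|\le r'$ with $c\in C$ and $b\in E$. Take $u=c+2r-b$, so that $0<u-v\le3r$. We have $|v-c|\le5r/8$, and hence $F(v)=(v-c)^2$ and $F(u-2r)=b^2$. By (8) with $s=v-c$ and $t=-b$, the term (7) equals $(v-c-b)^2$.

*Lower bound.* Consider any of the terms, taking $u=v$ in (6). If $v$ or $u-2r$ is at distance at least $r$ from $C$, the term is at least $r^2/2\ge r'^2$.

Otherwise write $v=c+s$ and $u-2r=c'+t$, with $c,c'\in C$ and $|s|,|t|<r$. Then
$$u-v=(c'-c)+(t-s+2r),\qquad 0<t-s+2r<4r .$$
Since $u\ge v$ and the points of $C$ are $4r$ apart, we get $c'\ge c$. Thus $u-v\ge t-s+2r>0$, and the term is of type (7). By (8), it is at least $(s-b)^2\ge\mathrm{dist}(v,C+E)^2$. □

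### 5.2 Encoding a formula

Fix $k$, and set $r_k=1$ and $r_{j-1}=2^{j+5}r_j$. Then $r_0=2^{k^2/2+O(k)}$. For a digit vector $d=(d_1,\dots,d_k)$ with $d_j\in\{0,\dots,2^j-1\}$, let
$$p(d)=\sum_{j=1}^k4r_jd_j .$$
The $j$-th summand is less than $r_{j-1}/8$. So the points $p(d)$ are distinct multiples of 4 in $[0,r_0]$, and they are ordered lexicographically. A *box* is a product $D=D_1\times\dots\times D_k$ of nonempty digit sets.

LEMMA 7. *For every box $D$, one can construct an instance with between $2^k$ and $(k+1)2^k$ nodes whose root function $F_D$ is a $1$-comb on $p(D)$. Its coefficients and penalties are integers of $O(k^2)$ bits. At each $v\in p(D)$, the value $0$ is attained by labels in $[v,v+6r_0]$.*

PROOF. Start with one node of cost $v^2$, which is an $r_0$-comb on $\{0\}$. For $j=1,\dots,k$, apply Lemma 6 with $r=r_{j-1}$, $r'=r_j$, and $E=4r_jD_j$. The separation condition holds because all points before stage $j$ are multiples of $4r_{j-1}$.

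The number of nodes satisfies $n_j=2n_{j-1}+|D_j|-1$, which gives the size bounds. All shifts and slopes are integers of size $O(r_0)$, and all penalties and added constants are integers of size $O(r_0^2)$. This gives the bit bound.

Finally, apply the upper bound in the proof of Lemma 6 recursively. On any root-to-leaf path, the resulting labeling has at most one jump from stage $j$, of size at most $3r_{j-1}$. These jumps total at most $6r_0$. □

Let $\Phi$ be a CNF formula with $N$ variables and $\mathrm{poly}(N)$ clauses, each on distinct variables. Let $\mu$ be the largest number of clauses that can be satisfied together. Choose the least $k$ with $2+3+\dots+k\ge N$, so that $N=k^2/2+O(k)$.

Identify the variables with bits of $d_2,\dots,d_k$. The digit $d_1\in\{0,1\}$ carries no variable. For each clause and each position in it, the digit vectors whose first true literal is at that position form a box with $D_1=\{0,1\}$. The boxes of one clause are disjoint, and together they contain exactly the vectors that satisfy it. Let $M=\mathrm{poly}(N)$ be the total number of boxes, and form the root function
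$$G=\sum_DJ_{0,1}F_D .$$

LEMMA 8. *The minimum of $G$ is $M-\mu$, and it is attained by labels in $[0,7r_0]$.*

PROOF. Since $F_D\ge0$, each summand is at least $\min\{\mathrm{dist}(v,p(D))^2,1\}$. A real $v$ is at distance less than 1 from at most one point $p(d)$, and $d$ lies in at most $\mu$ boxes. Hence $G\ge M-\mu$.

Now let $d$ encode an optimal assignment, with $d_1=0$, and put $v=p(d)$. The $\mu$ boxes containing $d$ contribute 0. Every other box contains a vector with first digit 1, whose point lies to the right of $v$. Jumping to that point costs 1. So $G(v)=M-\mu$, and Lemma 7 bounds the labels. □

The instance has $n$ nodes, where $\log n=k+O(\log k)$. Add $v^2/(400nr_0^2)$ to every node cost. No labeling becomes cheaper, and the labeling of Lemma 8 gains less than $1/8$. The optimum now lies in $[M-\mu,\ M-\mu+1/8]$.

All costs are now strictly convex. Normalization gives an instance $I_\Phi$ of Problem 1 with positive penalties and $O(\log^2n)$-bit numbers. It is built in time $2^{O(k)}$, and its optimum determines $\mu$.

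An algorithm with running time $n^{(\frac12-\varepsilon)\log n}\,\mathrm{poly}(L)$, where $0<\varepsilon<1/2$, would therefore decide $\Phi$ in time
$$2^{(\frac12-\varepsilon)k^2+O(k\log k)}=2^{(1-2\varepsilon)N+o(N)} .$$
This applies to $K$-SAT for every fixed $K$, contradicting SETH. In the same way, time $n^{o(\log n)}\,\mathrm{poly}(L)$ contradicts ETH. This proves Theorem 3(b) for Problem 1.

### 5.3 Removing the penalties

Under the equality constraint, a penalty can be simulated by a leaf that must be pulled down whenever its sibling jumps.

LEMMA 9. *An instance of Problem 1 with $n$ nodes and positive penalties can be converted in polynomial time to an instance of Problem 2 with at most $3n$ nodes. After subtracting a known constant, the two optima differ by at most $1/8$. If the original numbers have at most $b$ bits, the new ones have $O(b+\log n)$ bits.*

PROOF. Let $\mathrm{OPT}$ be the original optimum, and set
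$$W=1+\Big\lceil\sum_iw_i\Big\rceil,\quad B=1+\Big\lceil\frac{W}{\min_iw_i}\Big\rceil,\quad\Lambda=4BW,\quad X=B\Big(1+\Big\lceil16\sum_i\gamma_i\Big\rceil\Big).$$
The all-zero labeling shows that $\mathrm{OPT}\le W-1$.

Subdivide each edge from a node $i$ to a child $c$ by a new node $c'$, and give $c'$ a new leaf child $c''$. In place of the penalty $\gamma_c$, charge
$$\Lambda\big(y(c')-y(i)\big)+\frac{y(c')^2}{8n}+\gamma_c\Big(1-\frac{y(c'')}{X}\Big)^2.\tag{9}$$
After collecting terms, every node has a strictly convex quadratic cost. So normalization gives an instance of Problem 2 of the stated size. We compare the optima before normalization. All three terms of (9) are nonnegative for feasible labelings.

*From Problem 1 to Problem 2.* Take an optimal labeling with values in $[0,1]$, and set $y(c')=y(i)$. Set $y(c'')=y(i)$ if $c$ jumps, and $y(c'')=X$ otherwise. Every internal node now equals the minimum of its children, and the cost is at most $\mathrm{OPT}+1/8$.

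*From Problem 2 to Problem 1.* Take an optimal labeling $y$ of the new instance. Its cost is at most $W$, so all original nodes have labels in $[-B,B]$. By monotonicity, so do the nodes $c'$.

Call the original edge $(i,c)$ *soft* if $y(c)=y(c')$. A soft edge pays at least $\Lambda$ times its gap $y(c)-y(i)$. On any other edge, the constraint forces $y(c'')=y(c')$, so that edge pays at least $\gamma_c(1-2B/X)$.

Let $\Gamma$ be the sum of the soft gaps. Lower each original label by the sum of the soft gaps on its path from the root. The result is monotone, stays in $[-B,B]$, and has no jump on a soft edge.

Each label moves by at most $\Gamma$, and $|q_i'|\le4Bw_i$ on $[-B,B]$. So the squared error grows by at most $\Lambda\Gamma$, which the soft edges have paid. The penalties of the other edges exceed what those edges have paid by at most $2B\sum_c\gamma_c/X\le1/8$. Hence $\mathrm{OPT}$ is at most the new optimum plus $1/8$. □

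Applied to $I_\Phi$, Lemma 9 gives an instance of Problem 2 whose optimum still determines the integer $\mu$. It changes $\log n$ by $O(1)$. This completes the proof of Theorem 3.

## 6. CONSEQUENCES

We now examine the role of each ingredient of Problem 1.

### 6.1 Size of the dynamic program

The count in Lemma 5 is tight without any hypothesis.

COROLLARY 10. *Over instances of Problem 1 with at most $n$ nodes, the largest number of local minimizers of the root function is $n^{\frac12\log n\pm O(\log\log n)}$. The same holds for the number of pieces.*

PROOF. Lemma 5 gives the upper bounds. For the lower bounds, apply Lemma 7 to the box of all digit vectors, and perturb the costs as in Section 5.2. The root function is then below $1/8$ at each of the $2^{k(k+1)/2}$ points $p(d)$, and at least 1 at $p(d)\pm1$. So each of these disjoint intervals contains a local minimizer. Take the largest $k$ with $(k+1)2^k\le n$. □

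### 6.2 Other distances

Weighted $L_1$ is polynomial by [4]. In contrast, the lower bound transfers to losses with positive curvature.

COROLLARY 11. *Let $\varphi(t)=t^p$ for a fixed rational $p>1$, or let $\varphi(t)=-\ln(1-t)$. Consider Problem 1 with node costs $w_i\varphi(|y(i)-x(i)|)$ and labels in $[0,1]$. The time lower bounds of Theorem 3(b) hold for computing its optimum within $1/8$, even if all scores are $0$ or $1$.*

PROOF. Let $a=\varphi'(1/2)$ and $h=\varphi''(1/2)/2$, both positive. Start from $I_\Phi$, and write labels as $1/2+v/K$ for a large $K$. Give each node $i$ the score 0, and attach to it a new leaf with score 1. Give these two nodes the respective weights
$$\frac{K^2w_i}{2h}-\frac{Kw_ix(i)}{a}\qquad\text{and}\qquad\frac{K^2w_i}{2h}+\frac{Kw_ix(i)}{a}.$$
Give the new leaf a penalty larger than the cost of the constant labeling $1/2$, so that it never jumps in an optimal labeling.

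By Taylor's theorem, for $v\in[-1,2]$ the pair costs $q_i(v)+O(w_i/K)$ plus a computable constant. The derivative of this cost is $q_i'(v)+O(w_i/K)$, which is negative at $-1$ and positive at $2$. Since the cost is convex, labels may be clipped to $v\in[-1,2]$.

Take $K$ to be a large multiple of $1+\sum_iw_i$, and round the weights to $O(\log^2n)$ bits. Up to a computable constant, the optimum is within $1/16$ of that of $I_\Phi$. An estimate within $1/8$ therefore determines $\mu$. □

### 6.3 Approximation

A simple way to avoid the quasi-polynomial cost is to restrict labels to a grid. Its dependence on the error cannot be improved.

COROLLARY 12. *Consider Problem 1 with arbitrary rational scores, labels confined to $[0,1]$, and $\sum_iw_i\le1$. For $0<\varepsilon\le1$, additive error $\varepsilon$ can be achieved with $O(n\varepsilon^{-1/2})$ arithmetic operations. Under SETH, it cannot be achieved in time $\mathrm{poly}(L)\,\varepsilon^{-1/2+\delta}$ for any $0<\delta<1/2$.*

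PROOF. In an optimal labeling, each segment is labeled by 0, by 1, or by its weighted mean. Rounding to the nearest multiple of $1/K$ preserves monotonicity and creates no jump. It adds at most $1/(4K^2)$ to the cost. Recurrences (1) and (2) can be evaluated on this grid in $O(nK)$ operations. Take $K=\lceil\varepsilon^{-1/2}\rceil$.

For the lower bound, take $I_\Phi$ before normalization. Rescale $[0,7r_0]$ to $[0,1]$, and divide the objective by the resulting total weight $Z=2^{k^2+O(k)}$. By Lemma 8, error $\varepsilon=1/(8Z)$ determines $\mu$. The assumed running time would be $2^{(1-2\delta)N+o(N)}$. □

### 6.4 Dropping the order constraint

Penalties alone do not cause the hardness. The proof uses Brent's method for balancing formulas [2].

THEOREM 13. *If Problem 1 allows all labelings, and charges $\gamma_i$ whenever $y(i)\ne y(\mathrm{parent}(i))$, then it can be solved in polynomial time.*

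PROOF. Now $g_i=\min\{f_i,\gamma_i+\min f_i\}$, and the second argument is a constant. So each $f_i$ is a formula in binary $\min$ and $+$ with $O(n)$ leaves, each a polynomial of degree at most two. Let $\pi(m)$ be the largest number of pieces of such a formula with at most $m$ leaves.

A formula with $m\ge2$ leaves has a subformula $H$ with more than $m/3$ and at most $2m/3$ leaves. By distributivity, the whole formula equals $\min\{A+H,B\}$. Here $A$ is the sum of the siblings at the $+$ gates above $H$, and $B$ is the formula with $H$ replaced by $+\infty$. Each has at most $2m/3$ leaves.

The common refinement of $A$, $B$, and $H$ has at most $3\pi(2m/3)$ intervals. The minimum has at most three pieces on each. Thus $\pi(m)\le9\pi(2m/3)$, and so $\pi(m)=O(m^6)$. Lemma 4 and the algorithm of Section 4 apply with this $g_i$. □

## 7. CONCLUSIONS

Under SETH, weighted least-squares smoothing on trees takes time $n^{(1/2+o(1))\log n}$, up to a polynomial factor in the input length. This holds both with node-specific segment penalties and with the constraint that each node equal its least child. For the regularized problem, the difficulty requires curvature, penalties, and monotonicity together. Switching to $L_1$, removing the penalties, or removing the order constraint each gives a polynomial-time problem.

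Two cases remain open: unit weights in either problem, and one common penalty in Problem 1. Our algorithm covers both, but our lower bound does not.
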